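# A Brownian bridge and a leakage drift in the calibration of stable locally weighted jackknife predictive systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally weighted jackknife predictive system (LW-JPS) is known to be asymptotically valid at each fixed level, for a location–scale model and uniformly consistent learners. Its local weights are not true leave-one-out quantities, because each label leaks into its own weight through the residuals of the other observations. We first prove validity uniformly over all levels, with no regression model or consistency, for continuous labels and symmetric, stable, stochastically bounded fits with vanishing leak. We then determine the calibration error to first order, assuming regular conditional densities and bounded fits that are Lipschitz in the labels. With $l$ observations, mean-square stability $\gamma$ and leak size $\delta$, the expected uniform error is $O(l^{-1/2}+\gamma+\delta)$. If $\gamma=o(l^{-1/2})$ and $\delta\to0$, the error is a uniform empirical process plus an explicit leakage drift, up to a remainder of smaller order. For clipped kernel ridge regression with penalty $R\to\infty$ and clipped $\lfloor\sqrt l\rfloor$-nearest-neighbor weights, a Brownian bridge limit is guaranteed exactly when $R/\sqrt l\to\infty$. With nested weights, $R\to\infty$ suffices.

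**Keywords** Predictive system · Jackknife prediction · Training-conditional validity · Algorithmic stability · Empirical process

## Introduction

A predictive system turns a training set and a test object into a distribution function for the test label. Since one trained system usually serves many test objects, its probabilities should be accurate conditionally on the training set. Split conformal predictive systems [19] have this property, with an error determined by the size of the calibration set [18]. Jackknife methods avoid the split, but without assumptions on the learner they can fail marginally [3] or conditionally [5].

Wang et al. [20] combined the jackknife with local weighting [10, 21] to obtain LW-JPS. Let $K(\alpha)$ be the probability, given the $l$ training observations, that the predictive distribution function at the test label is at most $\alpha$. Their main theorem states that $K(\alpha)\to_p\alpha$ for each fixed $\alpha$. It assumes bounded labels, a correct location–scale model and uniformly consistent learners, and it gives no rate.

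More is known without local weights. Steinberger and Leeb [15] replaced consistency by stability, with a uniform error bound of larger order than $l^{-1/2}$. Amann, Leeb and Steinberger [1] proved validity uniformly over levels under weak conditions. One-sided bounds for the jackknife+ are given in [11, 12]. Central limit theorems for cross-validation [2, 4] concern a single loss, and their stability conditions ask for a mean-square change in the loss of order $o(1/l)$. For a threshold indicator this already fails for the sample mean. Gaussian limits for conditional coverage are known in the linear model [22].

These results do not cover LW-JPS. Its variance learner is trained on leave-one-out residuals, and after the $i$th residual is deleted, the remaining ones still depend on the $i$th label. A similar leak is known in pre-validation [14]. This paper measures the leak and computes its effect. The contributions are as follows.

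- Theorem 1 proves $\sup_\alpha|K(\alpha)-\alpha|\to_p0$ for continuous labels and symmetric, stable, stochastically bounded fits with vanishing leak. It contains Theorems 1 and 2 of [20].
- Theorems 2 and 3 are the main results. For regular conditional densities and bounded fits that are Lipschitz in the labels, they give a finite-sample bound without logarithmic factors. Under stability $o(l^{-1/2})$ and vanishing leak, they also give a uniform expansion of $K(\alpha)-\alpha$ with an explicit drift. Their regularity assumptions are not implied by those of [20], but they need no regression model, consistency or uniform stability.
- Theorem 4 verifies the conditions for clipped kernel ridge regression with nearest-neighbor weights, the type of system used in [20]. Propositions 1 and 2 show that the resulting threshold on the penalty is sharp, and that the stability and Lipschitz conditions cannot be dropped.

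The next section, "Locally weighted jackknife predictive system and its leak", defines the method. "Asymptotic analysis of the calibration error" proves the general results, "Examples" treats specific learners, and "Conclusion" lists the limitations.

## Locally weighted jackknife predictive system and its leak

Let $Z_i=(X_i,Y_i)$, $i=0,\dots,l$, be i.i.d. with law $\rho$ and real labels, where $l\ge3$. The training set is $S=(Z_1,\dots,Z_l)$, and $S_{(i)}$ omits $Z_i$. We write $\rho_X$ for the law of the objects, $F(y|x)$ for the conditional distribution function of the label, and $|\cdot|$ for the Euclidean norm.

### The predictive system

Let $\mu$ and $v$ be measurable regression algorithms, where $v$ has positive outputs. For a data set $T$, let $m_T$ be the fit of $\mu$ to $T$, and let $s_T^2$ be the fit of $v$ to

$$\widehat T=\{(x_j,\,(y_j-m_{T_{(j)}}(x_j))^2):(x_j,y_j)\in T\}.$$

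Put $\theta_T=(m_T,s_T)$.

**Algorithm 1** LW-JPS [20]

**Input:** training set $S$, test object $x_0$, algorithms $\mu$ and $v$.

1. Compute $m_i=m_{S_{(i)}}(X_i)$ for each $i$, and form $\widehat S$.
2. Let $s_i^2$ be the prediction at $X_i$ of $v$ fitted to $\widehat S$ without its $i$th element.
3. Let $\widehat F$ be the empirical distribution function of the scores $a_i=(Y_i-m_i)/s_i$.
4. **Return** $Q_{x_0}(y)=\widehat F\big((y-m_S(x_0))/s_S(x_0)\big)$.

We use the full-sample scale at $x_0$, as do the text and proofs of [20]. Write $\theta_i=(m_i,s_i)$.

### The leak

For $z=(x,y)$, let $s_T^+(z)$ be the weight that step 2 assigns to $z$ when the training set is $T\cup\{z\}$. The *leak function* is

$$b_T(z)=s_T^+(z)-s_T(x).$$

Thus $s_i=s_{S_{(i)}}(X_i)+b_{S_{(i)}}(Z_i)$, whereas the weight of the test object has no such second term.

The *nested* version of LW-JPS uses $s_i=s_{S_{(i)}}(X_i)$ in step 2. All general results below apply to it with $b\equiv0$.

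### The calibration curve

Define

$$K(\alpha)=P\{Q_{X_0}(Y_0)\le\alpha\mid S\},\qquad \Delta=\sup_{0\le\alpha\le1}|K(\alpha)-\alpha|.$$

Let $G$ be the distribution function, given $S$, of $\Gamma=(Y_0-m_S(X_0))/s_S(X_0)$. For $\alpha<1$, let $\hat a_\alpha$ be the $(\lfloor l\alpha\rfloor+1)$th smallest score. The predictive $\alpha$-quantile is $\hat q_\alpha(x)=m_S(x)+\hat a_\alpha s_S(x)$.

**Lemma 1** *If every $F(\cdot|x)$ is continuous, then for $0\le\alpha<1$,*

$$K(\alpha)=G(\hat a_\alpha),\qquad(\widehat F-G)(\hat a_\alpha-)\le\alpha-K(\alpha)\le(\widehat F-G)(\hat a_\alpha).\tag{1}$$

*Moreover, $\Delta=\|\widehat F-G\|_\infty$.*

**Proof** The function $G$ is continuous, and $\widehat F(t)\le\alpha$ holds exactly when $t<\hat a_\alpha$. This gives (1) and $\Delta\le\|\widehat F-G\|_\infty$. Conversely, $G(t)\le K(\widehat F(t))\le\widehat F(t)+\Delta$, and $G(t)\ge K(\alpha)\ge\alpha-\Delta$ for every $\alpha<\widehat F(t)$. ∎

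In particular, the interval $[\hat q_{\eta_1},\hat q_{\eta_2}]$ has conditional coverage $K(\eta_2)-K(\eta_1)$. Using lower quantiles instead changes the levels by at most $1/l$.

## Asymptotic analysis of the calibration error

### Definitions, assumptions and conditions

The first condition is assumed throughout.

**Condition 1.** *The algorithms $\mu$ and $v$ do not depend on the order of the observations.*

The remaining requirements are needed only after Theorem 1.

**Assumption 1** *Each $F(\cdot|x)$ has a density $f(\cdot|x)$ that is absolutely continuous on $\mathbb R$, and there are constants $M$ and $\kappa$ such that*

*A. $|\partial_yf(y|x)|\le M(1+|y|)^{-5}$ for all $x$ and almost all $y$;*

*B. $f(\tau|x)\,|1\{y>\tau\}-F(y|x)|\le\kappa f(y|x)$ for all $x$, $y$ and $\tau$.*

For bounded labels, A says that the densities are uniformly Lipschitz. Part B holds with $\kappa=1$ for log-concave densities, since $f/F$ then decreases and $f/(1-F)$ increases. It therefore holds with $\kappa=c^3$ for densities within a factor $c$ of a log-concave density. The shape of $f(\cdot|x)$ may vary with $x$. Note that B makes $f(\cdot|x)$ positive wherever $0<F(\cdot|x)<1$.

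**Condition 2.** *All values of $(m_T,s_T)$ and $(m_T,s_T^+)$ lie in $\Theta=[-m_{\max},m_{\max}]\times[s_{\min},s_{\max}]$, where $s_{\min}>0$.*

**Condition 3.** *There is $\Lambda\ge1$ such that, for training sets of size $l$ or $l+1$ and almost every choice of their objects,*

$$\sum_i|\theta_i(\mathbf y)-\theta_i(\mathbf y')|^2\le\Lambda^2|\mathbf y-\mathbf y'|^2$$

*for all real label vectors $\mathbf y$ and $\mathbf y'$.*

Stability and leak are measured by

$$\gamma^2=E|\theta_S(X_0)-\theta_{S_{(1)}}(X_0)|^2+E|b_S(Z_0)-b_{S_{(1)}}(Z_0)|^2,$$

$$\delta^2=\max_{T\in\{S,S_{(1)}\}}E\big[b_T(Z_0)^2+(\partial_yb_T(Z_0))^2\big].$$

Put $\varepsilon=l^{-1/2}+\delta$. The *leakage drift* is

$$B(t)=t\int f\big(m_S(x)+ts_S(x)\,\big|\,x\big)\;b_S\big(x,\,m_S(x)+ts_S(x)\big)\,d\rho_X(x).\tag{2}$$

### Uniform asymptotic validity of LW-JPS

The next theorem is an analogue, for weights with a leak, of the uniform validity theorem in [1]. The comparison of a block of observations with one common fit is in the spirit of [11].

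**Theorem 1** *Fix $\rho$ with every $F(\cdot|x)$ continuous, and assume Condition 1. Suppose that $(m_S(X_0),\log s_S(X_0))$ is bounded in probability and that*

$$\theta_S(X_0)-\theta_{S_{(1)}}(X_0)\to_p0,\qquad b_{S_{(1)}}(Z_1)\to_p0.$$

*Then $E\Delta\to0$.*

**Proof** Fix integers $r,N\ge2$. Obtain $S'$ from $S$ by replacing $Z_1,\dots,Z_r$ with independent copies, and let $G'$ be the analogue of $G$ for $S'$.

For $i\le r$, one passes from $S_{(i)}$ to $S'$ by $2r-1$ additions and deletions, through samples of size $l-1$ or $l$ that are independent of $Z_i$. Hence $\theta_i-\theta_{S'}(X_i)\to_p0$. Likewise, $\theta_S(X_0)-\theta_{S'}(X_0)\to_p0$.

For $\theta=(m,s)$ and $\theta'=(m',s')$, put

$$\varrho_x(\theta,\theta')=\sup_t|F(m+ts|x)-F(m'+ts'|x)|.$$

By Pólya's theorem, $\varrho_x$ is continuous on $(\mathbb R\times(0,\infty))^2$, so it is uniformly continuous on compact subsets. Boundedness in probability and dominated convergence over $x$ give

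$$\varrho_i:=\varrho_{X_i}(\theta_i,\theta_{S'}(X_i))\to_p0,\qquad E\|G-G'\|_\infty\to0.$$

Let $a_i'=(Y_i-m_{S'}(X_i))/s_{S'}(X_i)$, and let $t$ be any function of $S'$. The indicators of $a_i\le t$ and $a_i'\le t$ can differ only if $F(Y_i|X_i)$ is within $\varrho_i$ of $F(m_{S'}(X_i)+ts_{S'}(X_i)|X_i)$. Since $F(Y_i|X_i)$ is uniform and independent of $(X_i,S')$, the probability of this event tends to zero.

Given $S'$, the variables $a_1',\dots,a_r'$ are i.i.d. with continuous distribution function $G'$. Let $\widehat F_r$ be the empirical distribution function of $a_1,\dots,a_r$. Comparing at the quantiles of $G'$ of orders $1/N,\dots,(N-1)/N$ and using monotonicity, we get

$$\limsup_lE\|\widehat F_r-G\|_\infty\le1/N+N/\sqrt r.$$

Finally, $\widehat F$ is the average of the empirical distribution functions of all $r$-element subsets of the scores. By symmetry, $E\Delta\le E\|\widehat F_r-G\|_\infty$. Let $r\to\infty$ and then $N\to\infty$. ∎

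The hypotheses of [20, Theorem 1] imply those above. The model there has continuous noise, regression function $\mu_\rho$ and positive variance function $v_\rho$. Condition 2 and Lemma 1 of [20] state that $m_S\to\mu_\rho$ and $s_S^2\to v_\rho$ uniformly in probability, which gives boundedness and stability. Conditions 3 and 4 of [20] bound $|s_1^2-s_{S_{(1)}}(X_1)^2|$ by the uniform stability coefficient $\beta(l-1)\to0$, so the leak vanishes.

### Rate and expansion of the calibration error

From now on, Assumption 1 and Conditions 1–3 hold. The law $\rho$ and the algorithms may depend on $l$, with $M,\kappa,\Theta,\Lambda$ fixed. Positive constants $c$ and $C$ depend only on these four quantities.

We first show that $\widehat F-G$ and $B$ oscillate little over short intervals. It is then enough to compare their smooth local averages. The following lemma is a standard second-moment argument [4, 7].

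**Lemma 2** *Let $h_T(z)$ be bounded and symmetric in $T$, and put $e=\|h_S(Z_0)-h_{S_{(1)}}(Z_0)\|_2$. Then*

$$\Big\|\frac1l\sum_ih_{S_{(i)}}(Z_i)-E[h_S(Z_0)\mid S]\Big\|_2\le l^{-1/2}\|h_{S_{(1)}}(Z_0)\|_2+3e.$$

**Proof** Let $E_i$ integrate out $Z_i$, and put $\xi_i=(1-E_i)h_{S_{(i)}}(Z_i)$. The expression on the left differs from $l^{-1}\sum_i\xi_i$ by at most $e$ in $L^2$. Since $E_i\xi_i=0$,

$$E\xi_1\xi_2=E[(\xi_1-E_2\xi_1)(\xi_2-E_1\xi_2)].$$

Replacing $Z_2$ by an independent copy amounts to one addition and one deletion, so $\|\xi_1-E_2\xi_1\|_2\le2e$. Thus $\|l^{-1}\sum_i\xi_i\|_2^2\le\|\xi_1\|_2^2/l+4e^2$. ∎

Index the thresholds by $u\in[0,1]$, setting $t_u=\varphi^{-1}(u)$ with $\varphi(t)=\frac32\int_{-\infty}^t(1+|w|)^{-4}dw$. For $\theta=(m,s)$, put

$$\tau_u=m+t_us,\qquad p_u(x,\theta)=F(\tau_u|x).$$

Then $\nabla_\theta p_u=f(\tau_u|x)(1,t_u)$, with the value zero at $u=0,1$.

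Assumption 1A gives $f(y|x)\le M(1+|y|)^{-4}$, and $1+|t|\le C(1+|m+ts|)$ on $\Theta$. So the $t$-derivatives of $F(m+ts|x)$, $f(m+ts|x)$ and $tf(m+ts|x)$ are at most $C\varphi'(t)$ in absolute value. Hence

$$|p_u-p_{u'}|+|\nabla_\theta p_u-\nabla_\theta p_{u'}|\le C|u-u'|,\qquad\int f(y|x)^{1/3}dy\le C.\tag{3}$$

Fix $x$ and a dyadic interval $I=(u,u']$ of level $j\ge1$, that is, of length $2^{-j}$. We suppress $x$ and define

$$g(y,\theta)=1\{\tau_u<y\le\tau_{u'}\}-(p_{u'}-p_u),$$

$$\Phi(y,\theta)=\int_{-\infty}^yg(w,\theta)f(w)\,dw=\Big[\min\{F(y),p\}-F(y)p\Big]_{p=p_u}^{p=p_{u'}}.$$

Where $f(y)>0$, define the vector

$$d(y,\theta)=\frac{(1\{y>\tau_{u'}\}-F(y))\nabla_\theta p_{u'}-(1\{y>\tau_u\}-F(y))\nabla_\theta p_u}{f(y)}.$$

A finite endpoint $t\in\{t_u,t_{u'}\}$ satisfies $1+|t|\le2^{j/3}$. Each of the two terms of $\Phi$ is a function of $\tau=m+ts$ with derivative $(1\{y>\tau\}-F(y))f(\tau)$. With $\kappa_j=2\kappa2^{j/3}$, Assumption 1B therefore gives

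$$|d|\le\kappa_j,\qquad|\Phi(y,\theta)-\Phi(y,\theta')|\le\kappa_jf(y)|\theta-\theta'|.\tag{4}$$

If $y\notin(\tau_u,\tau_{u'}]$, then (3) also gives $|d|\le C2^{-j}/f(y)$, and hence $|d|^2\le\kappa_j^{4/3}(C2^{-j}/f(y))^{2/3}$. Since $f$ is bounded, we obtain in all cases

$$g^2+|d|^2\le C2^{-2j/9}f(y)^{-2/3}+C2^{2j/3}1\{\tau_u<y\le\tau_{u'}\}.\tag{5}$$

Let $g_i$ and $d_i$ be the values at $(X_i,Y_i,\theta_i)$, and put

$$W(I)=\sum_ig_i,\qquad V(I)=\sum_i(g_i^2+|d_i|^2),\qquad\Omega=\sum_i(\partial s_i/\partial y_i)^2.$$

By the definition of $\delta$, we have $E\Omega\le l\delta^2$.

The next lemma is the key step. It adapts the idea of the anticipative change of measure [13, 16] to indicators. The leak enters as the trace term of a Jacobian determinant.

**Lemma 3** *For $|\lambda|\le c2^{-j/3}$,*

$$E\exp\{\lambda W(I)-C\lambda^2V(I)-\Omega\}\le1.$$

**Proof** Condition on the objects, and let $F_i,f_i,\Phi_i$ correspond to $x=X_i$. Take $|\lambda|\le\min\{1/2,1/(4\kappa_j\Lambda)\}$. On the open box $O=\prod_i\{0<F_i<1\}$, define

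$$\Psi_i(\mathbf y)=F_i(y_i)+\lambda\Phi_i(y_i,\theta_i(\mathbf y)).$$

For fixed $\theta$, the function $F_i+\lambda\Phi_i(\cdot,\theta)$ is a distribution function with density between $f_i/2$ and $3f_i/2$. Thus $\Psi$ maps $O$ into $(0,1)^l$. It is Lipschitz by Condition 3.

We claim that $\Psi$ is injective. Fix $\mathbf w\in(0,1)^l$, and let $\xi_i(\theta)$ solve $F_i(\xi)+\lambda\Phi_i(\xi,\theta)=w_i$. The lower bound on the density and (4) give

$$|F_i(\xi_i(\theta'))-F_i(\xi_i(\theta))|\le2|\lambda|\kappa_jf_i(\xi_i(\theta))\,|\theta'-\theta|.$$

The inverse of $F_i$ is continuously differentiable on $(0,1)$. Hence the pointwise Lipschitz constant of $\xi_i$ is at most $2|\lambda|\kappa_j$ everywhere, and $\xi_i$ is $2|\lambda|\kappa_j$-Lipschitz on the convex set $\Theta$. If $\Psi(\mathbf y)=\Psi(\mathbf y')=\mathbf w$, then $y_i=\xi_i(\theta_i(\mathbf y))$, and likewise for $\mathbf y'$. Therefore

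$$|\mathbf y-\mathbf y'|\le2|\lambda|\kappa_j\Lambda|\mathbf y-\mathbf y'|\le\tfrac12|\mathbf y-\mathbf y'|,$$

which proves the claim.

Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. We may therefore differentiate the minima in $\Phi_i$ and obtain, almost everywhere,

$$\Psi'=\operatorname{diag}\big((1+\lambda g_i)f_i(y_i)\big)\,(\mathrm{Id}+\Pi),\qquad\Pi_{ik}=\frac{\lambda\,d_i\cdot\partial_k\theta_i}{1+\lambda g_i}.$$

Condition 3 bounds the operator and Hilbert–Schmidt norms:

$$\|\Pi\|_{\rm op}\le2|\lambda|\kappa_j\Lambda\le\tfrac12,\qquad\|\Pi\|_{\rm HS}^2\le4\lambda^2\Lambda^2\sum_i|d_i|^2.$$

Since $m_i$ does not depend on $y_i$,

$$|\operatorname{tr}\Pi|\le2|\lambda|\sum_i|d_i||\partial_is_i|\le\lambda^2\sum_i|d_i|^2+\Omega.$$

For $k\ge2$ we have $|\operatorname{tr}\Pi^k|\le2^{2-k}\|\Pi\|_{\rm HS}^2$. The logarithmic series then gives $\det(\mathrm{Id}+\Pi)\ge\exp(\operatorname{tr}\Pi-\|\Pi\|_{\rm HS}^2)$.

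By the area formula [8], the integral of the Jacobian of an injective Lipschitz map is the volume of its image. Thus

$$1\ge\int_O\det\Psi'=E\Big[\det(\mathrm{Id}+\Pi)\prod_i(1+\lambda g_i)\,\Big|\,X_1,\dots,X_l\Big].$$

The inequality $1+z\ge e^{z-z^2}$ for $|z|\le1/2$ completes the proof. ∎

Put $D(u)=(\widehat F-G)(t_u)$ and $\widetilde B(u)=B(t_u)$, both with the value zero at $u=0,1$. For a function on $[0,1]$, let $\operatorname{osc}_j$ denote its largest oscillation over a closed dyadic interval of level $j$.

**Lemma 4** *If $j\ge0$ and $2^{-j}\ge\varepsilon^{9/7}$, then*

$$E\operatorname{osc}_jD\le C\big\{(\varepsilon+\gamma)2^{-j/10}+\varepsilon^{9/7}\big\}.$$

**Proof** Let $J$ be the largest integer with $2^{-J}\ge\varepsilon^{9/7}$. We first bound the increments of $D$ over the intervals $I$ of a level $1\le j\le J$.

Put $\Xi=\sum_if(Y_i|X_i)^{-2/3}$, so that $E\Xi\le Cl$ by (3). The number of scores in $(t_u,t_{u'}]$ is at most $|W(I)|+Cl2^{-j}$, and $l\le C\Xi$. Hence (5) gives

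$$V(I)\le C2^{-2j/9}\Xi+C2^{2j/3}|W(I)|.$$

Take $\lambda=c_0\varepsilon2^{j/9}$ with a small constant $c_0$. Since $j\le J$, we have $\lambda2^{2j/3}\le c_0$, so Lemma 3 applies to $\pm\lambda$. Let $\zeta_j$ be the largest positive part of the $2^{j+1}$ resulting exponents. By Jensen's inequality, $E\zeta_j\le\log(1+2^{j+1})\le j+2$. For every $I$,

$$\lambda|W(I)|\le\zeta_j+\Omega+C\lambda^22^{-2j/9}\Xi+Cc_0\lambda|W(I)|.$$

For small $c_0$, the last term is absorbed on the left. As $1+l\delta^2\le l\varepsilon^2$,

$$E\max_I|W(I)|\le C(j+2)\,l\varepsilon\,2^{-j/9}.$$

Write $p_I=p_{u'}-p_u$ and $h_T(z)=p_I(x,\theta_T(x))$. The increment $D(I)=D(u')-D(u)$ equals

$$\frac{W(I)}l+\frac1l\sum_i\big[p_I(X_i,\theta_i)-h_{S_{(i)}}(Z_i)\big]+\Big(\frac1l\sum_ih_{S_{(i)}}(Z_i)-E[h_S(Z_0)\mid S]\Big).$$

By (3), the function $p_I$ and its gradient are bounded by $C2^{-j}$. So the second term is at most $C2^{-j}l^{-1}\sum_i|b_{S_{(i)}}(Z_i)|$ in absolute value. By Lemma 2, the third has $L^2$ norm at most $C2^{-j}(l^{-1/2}+\gamma)$, and maximizing over $I$ costs a factor $2^{j/2}$. Altogether,

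$$E\max_I|D(I)|\le C(\varepsilon+\gamma)2^{-j/10}.\tag{6}$$

If $I=(u,u']$ has level $J$ and $w\in I$, then monotonicity of $\widehat F$ and (3) give $|D(w)-D(u)|\le|D(I)|+C2^{-J}$. Summing (6) over the levels from $j$ to $J$ proves the lemma, since the increment at level zero vanishes and $2^{-J}\le2\varepsilon^{9/7}$. ∎

**Lemma 5** *The drift $B$ is almost surely continuous, and $E\operatorname{osc}_j\widetilde B\le C\delta2^{-j/9}$ for all $j\ge0$.*

**Proof** Fix $S$ and $x$, and take $\theta=\theta_S(x)$. The function $b(y)=b_S(x,y)$ is Lipschitz by Condition 3. Put $n_x^2=\int(b^2+b'^2)f$.

The contribution of $x$ to $\widetilde B(u)$ is $B_x(u)=b(\tau_u)\,\partial_sp_u$. By Fubini's theorem,

$$B_x(u)=\partial_sp_u\int bf-\int\partial_sp_u\,(1\{y>\tau_u\}-F(y))\,b'(y)\,dy.$$

Assumption 1B ensures absolute convergence and makes the last integrand vanish where $f(y)=0$.

Integrating (5) at this fixed $\theta$ and using (3) gives $\int|d|^2f\le C2^{-2j/9}$. So the increment of $B_x$ over an interval of level $j$ is at most

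$$C2^{-j}n_x+\int|d||b'|f\le C2^{-j/9}n_x$$

in absolute value. Since $B_x$ is continuous on $(0,1)$, summing over all finer levels gives $\operatorname{osc}_jB_x\le C2^{-j/9}n_x$. Integrating over $x$ proves both claims, because $E\int n_x\,d\rho_X\le\delta$. ∎

**Theorem 2** *Under Assumption 1 and Conditions 1–3,*

$$E\sup_{0\le\alpha\le1}|K(\alpha)-\alpha|\le C\,(l^{-1/2}+\gamma+\delta).$$

**Proof** The bound is trivial if $\varepsilon>1$. Otherwise, use Lemma 1 and Lemma 4 with $j=0$. ∎

**Theorem 3** *Let Assumption 1 and Conditions 1–3 hold, with $\gamma=o(l^{-1/2})$ and $\delta\to0$. Then there are i.i.d. uniform variables $U_1,\dots,U_l$, each $U_i$ a function of $Z_i$, whose empirical process $\mathbb U_l(\alpha)=l^{-1/2}\sum_i(1\{U_i\le\alpha\}-\alpha)$ satisfies*

$$\sup_{0\le\alpha<1}\Big|K(\alpha)-\alpha+l^{-1/2}\mathbb U_l(\alpha)+B(\hat a_\alpha)\Big|=o_p(l^{-1/2}+\delta).\tag{7}$$

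*Here $E\|B\|_\infty\le C\delta$, and*

$$B(\hat a_\alpha)=\hat a_\alpha\int f(\hat q_\alpha(x)|x)\,b_S(x,\hat q_\alpha(x))\,d\rho_X(x).$$

**Proof** The statements about $B$ follow from (2) and from Lemma 5 with $j=0$.

Let $\bar\theta(x)=(\bar m(x),\bar s(x))=E\theta_S(x)$, which lies in $\Theta$. The Efron–Stein inequality [6], applied given $X_0$, yields

$$E|\theta_S(X_0)-\bar\theta(X_0)|^2\le\sum_iE|\theta_S(X_0)-\theta_{S_{(i)}}(X_0)|^2\le l\gamma^2\to0.\tag{8}$$

The scores $\bar a_i=(Y_i-\bar m(X_i))/\bar s(X_i)$ are i.i.d. with a continuous distribution function $\bar G$. Put $U_i=\bar G(\bar a_i)$ and $\bar D(u)=l^{-1/2}\mathbb U_l(\bar G(t_u))$. Almost surely, $\bar D$ is the process $D$ of the learners that always return $\bar\theta$. So Lemma 4 applies to $\bar D$ with $\gamma=\delta=0$.

Fix a dyadic interval $I$ of level $j$, and let $\omega$ be the symmetric triangular probability density on $I$. Put

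$$\psi(a)=\int\omega(u)1\{a\le t_u\}\,du.$$

With $a=(y-m)/s$, the gradient of $\psi(a)$ in $\theta$ is $\omega(\varphi(a))\varphi'(a)(1,a)/s$. Uniformly in $y$, this gradient is bounded by $C2^j$ and is $C4^j$-Lipschitz on $\Theta$. Define

$$h_T(z)=\psi\Big(\frac{y-m_T(x)}{s_T^+(z)}\Big)-\psi\Big(\frac{y-\bar m(x)}{\bar s(x)}\Big),\qquad\Gamma^+=\frac{Y_0-m_S(X_0)}{s_S^+(Z_0)}.$$

Then

$$\int\omega\,(D-\bar D)=\Big(\frac1l\sum_ih_{S_{(i)}}(Z_i)-E[h_S(Z_0)\mid S]\Big)+E[\psi(\Gamma^+)-\psi(\Gamma)\mid S].$$

By (8), $\|h_{S_{(1)}}(Z_0)\|_2\le C2^j(\sqrt l\,\gamma+\delta)$. Lemma 2 therefore bounds the first term in $L^2$ by $C2^j(\gamma+\delta/\sqrt l)$.

For the second term, Taylor's formula in the scale gives

$$\Big|\psi(\Gamma^+)-\psi(\Gamma)-\omega(\varphi(\Gamma))\varphi'(\Gamma)\,\Gamma\,\frac{b_S(Z_0)}{s_S(X_0)}\Big|\le C4^jb_S(Z_0)^2.$$

After the substitution $y=m_S(x)+t_us_S(x)$, the conditional expectation of the linear term is exactly $\int\omega\widetilde B$. Hence

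$$E\Big|\int\omega\,(D-\bar D-\widetilde B)\Big|\le C4^j(\gamma+\varepsilon\delta).$$

On $I$, a function differs from its $\omega$-average by at most its oscillation. We sum over the $2^j$ intervals and apply Lemmas 4 and 5. For fixed $j$ and large $l$, this gives

$$E\|D-\bar D-\widetilde B\|_\infty\le C\big\{(\varepsilon+\gamma)2^{-j/10}+\varepsilon^{9/7}+8^j(\gamma+\varepsilon\delta)\big\}.$$

Divide by $\varepsilon$, let $l\to\infty$, and then let $j\to\infty$. The left side is thus $o(\varepsilon)$.

The function $\widetilde B$ is continuous, and the jumps of $\bar D$ have size $1/l$. So (1) gives, uniformly in $\alpha$,

$$\alpha-K(\alpha)=l^{-1/2}\mathbb U_l(\bar G(\hat a_\alpha))+B(\hat a_\alpha)+o_p(\varepsilon).$$

Finally, $|\bar G(\hat a_\alpha)-\alpha|\le\|\bar G-G\|_\infty+\Delta\to_p0$ by (3), (8) and Theorem 2. By Donsker's theorem [17], $\mathbb U_l$ converges weakly to a standard Brownian bridge and is asymptotically equicontinuous. We may therefore replace $\bar G(\hat a_\alpha)$ by $\alpha$. ∎

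**Corollary 1** *Under Assumption 1 and Conditions 1–3, if $\gamma+\delta=o(l^{-1/2})$, then*

$$\sqrt l\,(K(\alpha)-\alpha)_{0\le\alpha\le1}\ \Rightarrow\ \text{a standard Brownian bridge}\tag{9}$$

*in the supremum norm. In particular, for $0<\eta_1<\eta_2<1$ and $\eta=\eta_2-\eta_1$,*

$$\sqrt l\,\big(P\{\hat q_{\eta_1}(X_0)\le Y_0\le\hat q_{\eta_2}(X_0)\mid S\}-\eta\big)\Rightarrow N(0,\eta(1-\eta)).$$

**Proof** The drift and the remainder in (7) are $o_p(l^{-1/2})$, and the Brownian bridge is symmetric. ∎

This is the limit that a split system would have if it received $l$ additional observations for calibration. A split system that reserves a fraction $\pi$ of the given data has a limit $\pi^{-1/2}$ times as large.

## Examples

### Kernel ridge regression with nearest-neighbor weights

Let $\mathcal K$ be a measurable positive semidefinite kernel on $\mathbb R^n$ with $\mathcal K(x,x)\le1$. The algorithm $\mu$ minimizes

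$$\sum_j(y_j-h(x_j))^2+R\|h\|_{\mathcal K}^2$$

and clips the result to $[-m_{\max},m_{\max}]$. The algorithm $v$ is the $k$-nearest-neighbor average, clipped to $[s_{\min}^2,s_{\max}^2]$. The choices $\mathcal K$, $R\ge6$ and $1\le k\le l-1$ are deterministic. They may depend on $l$, but are the same for all subsamples and augmented samples.

**Theorem 4** *Fix $n$. Let $\rho_X$ have a Lebesgue density, let Assumption 1 hold, and let $E[Y_0^4\mid X_0]\le M$. Then both versions of LW-JPS satisfy Conditions 1–3, and*

$$\gamma^2\le\frac Cl\Big(\frac1k+\frac1R\Big),\qquad\delta\le\frac CR,$$

*where $\Lambda$ and $C$ depend only on $n,M,\kappa,\Theta$. Consequently:*

*A. LW-JPS has $E\Delta\le C(l^{-1/2}+1/R)$. It satisfies (7) if $k,R\to\infty$, and (9) if also $R/\sqrt l\to\infty$.*

*B. The nested version has $E\Delta\le Cl^{-1/2}$. It satisfies (9) whenever $k,R\to\infty$.*

**Proof** Conditions 1 and 2 hold by construction, since distance ties have probability zero. Work with the sample $Z_0,\dots,Z_l$. The estimates for Condition 3 and for $\delta$ below hold equally with one observation fewer.

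Let $\mathbf K$ be the Gram matrix, and put $H=\mathbf K(\mathbf K+R\,\mathrm{Id})^{-1}$ and $e=(\mathrm{Id}-H)\mathbf y$. From $0\preceq H\preceq\mathrm{Id}$ and $H\preceq\mathbf K/R$ we get

$$|e|\le|\mathbf y|,\qquad|H_{ai}|\le1/R,\qquad\sum_iH_{ai}^2\le1/R.$$

For a set $A$ of at most three indices, let $r^A$ be the vector of residuals on $A$ of the unclipped fit that omits $A$. Replacing the labels in $A$ by their predictions makes this fit the full-sample fit. Hence $(\mathrm{Id}-H_{AA})r^A=e_A$. Since $\|H_{AA}\|_{\rm op}\le1/2$,

$$|r^A|\le2|e_A|.\tag{10}$$

For $|A|\le2$ and $i\notin A$, comparing the systems for $A$ and $A\cup i$ gives

$$(r^{A\cup i})_A-r^A=(\mathrm{Id}-H_{AA})^{-1}H_{Ai}\,r_i^{A\cup i}.\tag{11}$$

Put $c_a=2e_a^2/R+\sum_iH_{ai}^2e_i^2$. Then (10) and (11) imply

$$\sum_{i\notin A}|(r^{A\cup i})_A-r^A|^2\le16\sum_{a\in A}c_a,\qquad\sum_ac_a\le3|\mathbf y|^2/R.\tag{12}$$

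Let $w_{aj}=1/k$ if $X_j$ is one of the $k$ nearest other objects to $X_a$, and let $w_{aj}=0$ otherwise. The row sums are one. Stone's lemma [9, Corollary 6.1] bounds the column sums by a constant depending only on $n$. By exchangeability,

$$E\sum_jw_{0j}(c_0+c_j)\le C/R,\qquad E\sum_jw_{0j}(e_0^2+e_j^2)\le C.\tag{13}$$

*Condition 3.* The unclipped predictions $y_j-r_j^A$ are linear in $\mathbf y$, and clipping is 1-Lipschitz. Each $s_a$ is a clipped Euclidean norm of residuals, with weights $w_{aj}$. These residuals use $A=\{j\}$ for LW-JPS and $A=\{a,j\}$ for the nested version. Suppose that the labels change by $\mathbf y^*$, so that $e$ changes by $e^*$ with $|e^*|\le|\mathbf y^*|$. By (10), the squared change in $\theta_a$ is at most

$$C(y_a^{*2}+e_a^{*2})+C\sum_jw_{aj}(y_j^{*2}+e_j^{*2}).$$

The sum over $a$ is at most $C|\mathbf y^*|^2$.

*Leak.* By (10) and (11),

$$b_S(Z_0)^2\le\sum_jw_{0j}\big(r_j^{\{0,j\}}-r_j^{\{j\}}\big)^2\le16R^{-2}\sum_jw_{0j}(e_0^2+e_j^2).$$

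Also, $r_j^{\{j\}}=e_j/(1-H_{jj})$ is $(2/R)$-Lipschitz in $y_0$ for $j\ne0$, so $|\partial_yb_S|\le2/R$. With (13), this gives $\delta\le C/R$.

*Stability.* By (12) with $A=\{0\}$, the expected squared changes in $m_S(X_0)$ caused by deleting $Z_i$ sum over $i$ to at most $C/R$.

Let $Y_*$ be the label of the $(k+1)$th neighbor of $X_0$. The clipped square root is Lipschitz. So deleting $Z_i$ changes $s_S(X_0)$, or $s_S^+(Z_0)$, by at most

$$\Big(\sum_{j\ne i}w_{0j}\big(r_j^{A_j\cup i}-r_j^{A_j}\big)^2\Big)^{1/2}+Cw_{0i}(1+Y_i^2+Y_*^2),$$

where $A_j=\{0,j\}$, or $A_j=\{j\}$, respectively. Square this bound and sum over $i$. By (12) and (13), the first term contributes at most $C/R$ in expectation. Conditioning on the objects shows that the second contributes at most $C/k$. Symmetry in $i$ gives the bound on $\gamma$.

Statements A and B now follow from Theorems 2 and 3 and Corollary 1. ∎

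Once the hat matrix of the training set is known, the nested weights require only $lk$ linear systems of size two.

### Sharpness

The next result shows that the extra condition on $R$ in Theorem 4A is needed, even in a homoscedastic model with bounded labels.

**Proposition 1** *Let $k,R\to\infty$ with $k+R=O(\sqrt l)$, and put $N=\max\{k,R,\log^2l\}$. There are distributions and kernels, depending on $l$ and satisfying the hypotheses of Theorem 4 with fixed constants, for which LW-JPS has $\delta=O(1/N)$ and*

$$K(3/4)-3/4=-l^{-1/2}\mathbb U_l(3/4)+\frac{192}{97(8N+R)}+o_p(1/N).$$

**Proof** Let $X$ be uniform on the union of the clusters $[3i,3i+1]$, $1\le i\le2\lfloor l/(8N)\rfloor$. Put $\sigma(x)=(-1)^i$ on the $i$th cluster. Let $Y=\sigma(X)+\zeta$, where $\zeta$ is independent of $X$ and has the triangular density $4(1-4|z|)_+$. Assumption 1 holds, and $s_*^2:=EY^2=97/96$.

Pair clusters $2i-1$ and $2i$ into a cell. Let $\mathcal K(x,x')$ indicate that $x$ and $x'$ share a cell, and take $\Theta=[-2,2]\times[1/2,2]$. On a cell with $\nu$ observations, the fit is the sum of their labels divided by $\nu+R$.

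Consider the event that every cluster count is within $N^{4/5}$ of its mean and every cell's label sum is at most $N^{4/5}$ in absolute value. By Bernstein's inequality, its complement has probability $O(l\exp(-cN^{3/5}))$, which decays faster than any power of $l$.

On this event, every cluster has $4N(1+o(1))$ observations, and the $k$ nearest neighbors of any point of a cluster lie in that cluster. All full and leave-one-out means are uniformly $o(1)$, and no clipping occurs. Adding an observation $(x,y)$ from the support of $\rho$ changes the leave-one-out mean $m_j$ in its cell by $(y-m_j)/(\nu+R)$.

Let $\bar r(x)$ be the average leave-one-out residual of the neighbors of $x$. Expanding the root mean square gives, uniformly on the support,

$$b_S(x,y)=-\frac{y\,\bar r(x)/s_S(x)+o(1)}{8N+R},\qquad|\partial_yb_S(x,y)|\le C/N.$$

The same holds for $S_{(1)}$. Off the event, $b$ and $\partial_yb$ are bounded. Hence $\delta=O(1/N)$.

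Since $k\to\infty$, the law of large numbers gives $\bar r(X_0)-\sigma(X_0)\to_p0$ and $s_S(X_0)\to_ps_*$. So $G$ converges uniformly in probability to the distribution function of $Y/s_*$, and by Theorem 4 so does $\widehat F$. The unique $3/4$-quantile of $Y$ is $1$, where the density of $Y$ equals $2$. Therefore $\hat a_{3/4}\to_p1/s_*$, and bounded convergence in (2) gives

$$(8N+R)\,B(\hat a_{3/4})\to_p-2/s_*^2=-192/97.$$

The expansion (7) applies by Theorem 4, and its remainder is $o_p(1/N)$. ∎

In this example $\sqrt l/(8N+R)$ is bounded away from zero, so (9) fails. The construction also works along subsequences. Hence, when $k,R\to\infty$ and $k=O(\sqrt l)$, LW-JPS satisfies (9) for every sequence of distributions and kernels allowed in Theorem 4 **if and only if** $R/\sqrt l\to\infty$. Taking $N=o(\sqrt l)$ shows that the term $\delta$ in Theorem 2 has the right order.

**Proposition 2** *Let the labels be independent of the objects and have density $4(1-4|y|)_+$. Let $v\equiv1$, so that $\delta=0$.*

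*A. For each $0<h\le1/2$, some $\mu$ satisfies Conditions 1–3 with $\gamma=h$ and $E\Delta\ge ch$. For $h=l^{-1/2}$, the limit (9) fails.*

*B. Some $\mu$ satisfies Conditions 1 and 2 with $\gamma=O(l^{-3/5})$, while $P\{\Delta\ge l^{-2/5}\}\to1$. Thus Condition 3 cannot be dropped.*

**Proof** For A, take $m_T\equiv(-1)^{|T|}h/2$. Then

$$E\Delta\ge|E\widehat F(0)-G(0)|=P\{|Y_0|\le h/2\}\ge ch.$$

Moreover, $K(1/2)=F(Y_{(\lfloor l/2\rfloor+1)}+(-1)^lh)$, where $Y_{(j)}$ is the $j$th smallest label. For $h=l^{-1/2}$ and even $l$, the normal limit of $\sqrt l(K(1/2)-1/2)$ has mean $4$.

For B, put $h=l^{-2/5}$ and $m_T\equiv h(-1)^{\#\{j:|y_j|\le h\}}$. Then $\gamma^2=4h^2P\{|Y_0|\le h\}\le32h^3$. Deleting an observation reverses the sign of the fit exactly when its label lies in $[-h,h]$.

If $m_S=h$, then $\widehat F(0)$ is almost surely the fraction of labels below $-h$, while $G(0)=F(h)$. If $m_S=-h$, then $\widehat F(0)$ is the fraction of labels at most $h$, while $G(0)=F(-h)$. In both cases,

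$$\Delta\ge P\{|Y_0|\le h\}-O_p(l^{-1/2})=(8+o_p(1))h.\qquad∎$$

## Conclusion

For continuous labels and symmetric, stable, stochastically bounded fits with vanishing leak, LW-JPS is asymptotically valid at all levels simultaneously. Under the assumptions of Theorem 3, its calibration error has two leading parts. One is the sampling error of $l$ independent calibration points, and the other is a drift caused by the reuse of labels in the local weights. For kernel ridge regression with nearest-neighbor weights, the drift can dominate when the penalty is small, and nesting removes it.

The rate and the expansion rely on regular conditional densities and bounded fits, and Assumption 1 is not claimed to be necessary. Theorem 4 treats deterministic tuning parameters, so it does not cover the data-driven penalty used in the experiments of [20]. Selecting the penalty by leave-one-out error creates a second leak, whose analysis is left open.
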